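# Uniform random generation of acyclic digraphs at the entropy bound and in constant time per query

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random directed acyclic graphs (DAGs) serve as test cases for structure learning algorithms and as a reference population for features of Bayesian networks. The recursive method of Kuipers and Moffa samples uniformly from the $a_n$ DAGs on $n$ labelled vertices in time $O(n^3)$, after a set-up of $O(n^5)$. The best subsequent sampler uses $n^2/2+o(n^2)$ operations and random bits. We show that rounding the recursion gives an exact sampler with no set-up that uses $\log_2 a_n+2+o(1)$ random bits and $O(n^2/\log n)$ word operations on average. Neither the constant 2 nor the order of the running time can be improved. We then show that the graph need not be generated in full. Questions about arcs, directed paths and topological order in an exactly uniform DAG can be answered in constant expected time each, again with no set-up. This second result extends to weighted arcs and to connected DAGs.

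## 1 Introduction

Simulation studies of Bayesian networks need random DAGs whose distribution favours no particular structure. Sometimes the whole graph is required, for instance as the ground truth for a learning algorithm. At other times only a few relations are inspected. Borboudakis and Tsamardinos (2013), for example, sample uniform DAGs to estimate how often given vertices are joined by directed paths.

Early uniform generation relied on a Markov chain (Melançon et al. 2001). Kuipers and Moffa (2015) instead turned the enumeration of Robinson (1973, 1977) into a bijection between integers and DAGs. Its tables take $O(n^5)$ bit operations to build, and each sample takes $O(n^3)$. They also gave an $O(n^2)$ approximation, which never produces certain DAGs. Talvitie et al. (2020) obtained exact samples in $O(n^2)$ operations after polynomial preprocessing.

The best result we know of is due to Gabryelski et al. (2026). Their Boltzmann sampler needs no preprocessing. It draws the layer sizes in a phase of $O(n)$ real-arithmetic operations and then fills the adjacency matrix. In total it uses $n^2/2+o(n^2)$ operations and random bits, which matches the entropy $\log_2 a_n$ to first order.

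Here we reduce the excess over the entropy from $o(n^2)$ to the optimal constant, and we remove the dependence on $n$ when only part of the graph is inspected. We work on a word RAM with words of $\Theta(\log n)$ bits and no real arithmetic. One instruction supplies any requested number of fair bits, up to a word. All time bounds include every table that the algorithms build.

**Theorem 1.** *Let the output be the adjacency matrix, packed into words.*

*(a) There is a bijection from $\{0,\dots,a_n-1\}$ to the DAGs on $n$ labelled vertices that can be evaluated deterministically in time $O(n^2/\log n)$ on all but a fraction $n^{-\Omega(\log n)}$ of the inputs, and in polynomial time on every input.*

*(b) An exactly uniform DAG can be sampled in expected time $O(n^2/\log n)$, using on average at most*
$$\log_2 a_n+2+n^{-\Omega(\log n)}$$
*random bits.*

*(c) Along an infinite sequence of $n$, every exact sampler uses on average at least $\log_2 a_n+2-o(1)$ random bits.*

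The saving of a factor $\log n$ in time comes from handling many matrix entries in one word. The resulting order is that of the size of the output.

For the second result we allow weighted arcs. Fix a rational $p\in(0,1)$ and put $q=1-p$. A DAG $D$ with $n$ vertices and $|D|$ arcs has weight
$$\mathrm{wt}(D)=p^{|D|}q^{\binom n2-|D|},$$
so that $p=1/2$ gives the uniform distribution.

**Theorem 2.** *There is an algorithm which, given $n$, starts in constant time and answers any adaptively chosen sequence of the following queries:*

- *Is there an arc from $u$ to $v$?*
- *Is there a directed path from $u$ to $v$?*
- *What is the position of $u$, or which vertex has position $i$, in a topological order that stays fixed throughout?*

*The answers are distributed exactly as those for a single DAG drawn with probability proportional to $\mathrm{wt}$. Conditionally on the entire past, each query takes expected time $O(1)$, with a constant depending only on $p$.*

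Several ingredients have precedents. Floating-point versions of the recursive method were studied by Denise and Zimmermann (1999), and rounded counts are used for nearly optimal coding by Immink (1997) and Pătraşcu (2008). Bodini and Durand (2026) obtain first-order entropic samplers for trees. The query model follows Goldreich et al. (2010) and Biswas et al. (2020). Our decomposition at vertices called posts is borrowed from random graph orders (Alon et al. 1994; Bollobás and Brightwell 1997), which correspond to random triangular matrices rather than uniform DAGs. Exact sampling by successive approximation goes back at least to the series method (Devroye 1986), and Anand and Jerrum (2022) use decay of correlations for exact local sampling of spin systems.

## 2 Acyclic digraphs

An *outpoint* is a vertex without parents and a *sink* is a vertex without children. The *layer* of a vertex is the number of vertices on a longest path ending there. The first layer thus consists of the outpoints, and every other vertex has a parent in the preceding layer.

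Let $a_{m,k}$ count the DAGs on $m$ labelled vertices with $k$ outpoints. Then $a_{m,m}=1$, and for $k<m$ Robinson's recursion reads
$$a_{m,k}=\sum_{s=1}^{m-k}\mu_s\,2^{h_s}\,a_{m-k,s},\qquad \mu_s=\binom mk(2^k-1)^s,\qquad h_s=k(m-k-s).\tag{1}$$
Here $s$ is the size of the second layer. The factor $\mu_s$ chooses the labels of the first layer and a non-empty parent set for each vertex of the second. The $h_s$ possible arcs from the first layer to later ones are unrestricted.

The totals satisfy (Robinson 1973; Stanley 1973)
$$a_n\sim\gamma\, n!\,2^{\binom n2}\rho^{-n},\qquad \rho=1.488\ldots,\tag{2}$$
for a constant $\gamma>0$. This is also a special case of Lemma 4 below.

## 3 Rounded enumeration method

We map the DAGs injectively into a range of integers only slightly longer than $a_n$, and call the images *codewords*. A uniform integer conditioned on being a codeword gives an exactly uniform DAG. Rounding therefore affects the rejection rate but not the distribution.

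In this section $n$ exceeds a suitable absolute constant, since smaller cases can be listed. Put
$$K=\lceil\log_2 n\rceil,\qquad \varepsilon=2^{-\lfloor K^2/4\rfloor}.$$
An integer is *short* if it has the form $M2^e$ where $M$ has $O(K^2)$ bits. It is stored as the pair $(M,e)$.

### 3.1 Separating the wide layers

Call a DAG *narrow* if all its layers have at most $K$ vertices, and *wide* otherwise. The narrow counts $\tilde a_{m,k}$ satisfy (1) with $k,s\le K$. Write $\tilde a_n$ for their total.

Suppose a layer of size $k$ has $i$ vertices before it and $j=n-i-k$ after it. The DAG is determined by these three sets, the DAGs on the first and last sets, and the forward arcs between the sets. By (2), the proportion of such DAGs is at most
$$\frac{n!}{i!\,k!\,j!}\,\frac{a_ia_j\,2^{ik+ij+kj}}{a_n}=O\!\left(\frac{\rho^k}{k!\,2^{\binom k2}}\right).$$
Summing over $i$ and over $k>K$ gives
$$a_n-\tilde a_n=O(n2^{-K^2/2})\,a_n\le \varepsilon a_n/2.\tag{3}$$

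Wide DAGs can be counted, and the one with a given index constructed, in polynomial time. To do so, run (1) in exact arithmetic with an extra binary state recording whether a layer larger than $K$ is still required.

### 3.2 Rounding the recursion

For at most $K$ positive integers $T_s$, define a rounded sum by
$$e=\max\{0,\lfloor\log_2\max_sT_s\rfloor-K^2\},\qquad \widehat T_s=2^e\lceil T_s/2^e\rceil,\qquad \bigoplus_sT_s=\sum_s\widehat T_s .$$
The result has the form $M2^e$ with $M\le K2^{K^2+1}$. It lies between $\sum_s T_s$ and $(1+K2^{-K^2})\sum_s T_s$.

For $k\le\min(K,m)$ set $N_{m,m}=1$ and, when $k<m$,
$$N_{m,k}=\bigoplus_{s\le\min(K,m-k)}T_s,\qquad T_s=\mu_s2^{h_s}N_{m-k,s}.\tag{4}$$
Finally put $N_0=\bigoplus_{k\le K}N_{n,k}$. Each $\mu_s$ has $O(K^2)$ bits, so all these numbers are short and can be computed in time $nK^{O(1)}$. At most $n$ roundings are nested, whence
$$\tilde a_n\le N_0\le(1+K2^{-K^2})^n\,\tilde a_n.$$

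The codewords in $[0,N_{m,k})$ are defined recursively. For $k=m$ the integer 0 represents the DAG with no arcs. Otherwise divide the range into consecutive intervals of lengths $\widehat T_s$. Suppose $x$ lies in interval $s$, at distance $y$ from its left end. If $y\ge T_s$, then $x$ is not a codeword. If $y<T_s$, write uniquely
$$y=(d\,N_{m-k,s}+x')\,2^{h_s}+\phi,\tag{5}$$
with $0\le d<\mu_s$, $0\le x'<N_{m-k,s}$ and $0\le\phi<2^{h_s}$. Then $x$ is a codeword exactly when $x'$ is one.

The data $(s,d,\phi)$ specify the choices counted in (1). By induction, the codewords correspond bijectively to the narrow DAGs with $m$ vertices and $k$ outpoints. The range $[0,N_0)$ is divided in the same way according to $k$.

For the wide DAGs we append an interval of length $Z=\varepsilon2^{\lceil\log_2N_0\rceil}$. By (3), $Z\ge\varepsilon\tilde a_n\ge a_n-\tilde a_n$. Its first $a_n-\tilde a_n$ integers are the codewords of the wide DAGs. The total length $N=N_0+Z$ is short, and since $Z\le2\varepsilon N_0$,
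$$a_n\le N\le(1+3\varepsilon)a_n.\tag{6}$$

### 3.3 Reconstructing the DAG

We show that any $x<N_0$ can be decoded or rejected in time $O(n^2/\log n)$. The integer may have $\Theta(n^2)$ bits, so we cannot afford to copy it once per layer. We keep it in one array and modify it in place, with pointers to its lowest unused bit and its highest non-zero bit.

Write $N_{m,k}=M2^e$ and $N_{m-k,s}=M'2^{e'}$. The interval boundaries are multiples of $2^e$. Finding $s$ and replacing $x$ by $y$ therefore involves only the $O(K^2)$ bits of $\lfloor x/2^e\rfloor$.

Next, $y<T_s$ holds exactly when
$$\lfloor y/2^{e'+h_s}\rfloor<\mu_sM'.$$
After comparing lengths, this test involves only $O(K^2)$ bits. If it succeeds, divide the left side by $M'$. The quotient is $d$, and the remainder is written back in place of the leading bits. The lowest $h_s$ bits form $\phi$. We record their location and advance the lower pointer past them, which leaves $x'$.

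Each layer costs $K^{O(1)}$ operations, apart from moving the upper pointer past zeros. That pointer only descends, so it scans $O(n^2/\log n)$ words altogether. The initial choice of $k$ is treated in the same way.

Each $d$ splits into $s$ non-empty subsets of a $k$-set and the index of a $k$-subset of the $m$ remaining labels. Represent the latter index as $\sum_{j=1}^k\binom{c_j}{j}$ with $0\le c_1<\dots<c_k<m$. Binary search finds the $c_j$ in time $K^{O(1)}$. We convert each $c_j$ into a label by scanning a bit mask of the remaining labels. With a table of bit counts for strings of length $\lfloor K/4\rfloor$, a scan takes $O(n/\log n)$ operations.

Once all layers are known, a second pass fills the matrix. For a vertex in layer $i$, the appropriate segment of $\phi$ must be deposited in the columns belonging to layers $i+2$ and beyond. We maintain a mask of these columns and process it in pieces of $\lfloor K/4\rfloor$ bits. A table indexed by a piece of the mask and a piece of the data gives the deposited bits. It has $O(\sqrt n)$ entries and takes $O(\sqrt n\log n)$ time to build. The at most $K$ arcs to layer $i+1$ are set individually. Each row thus costs $O(n/\log n)$, as required.

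### 3.4 Number of random bits

Write $N=M2^e$ in short form. A uniform integer below $N$ consists of a uniform integer below $M$ followed by $e$ fair bits.

For the first part we use the fast dice roller of Lumbroso (2013), an implementation of the method of Knuth and Yao (1976). Start with $(v,c)=(1,0)$. When $v<M$, read a bit $b$ and replace $(v,c)$ by $(2v,2c+b)$. When $v\ge M$, return $c$ if $c<M$, and otherwise subtract $M$ from both $v$ and $c$. Throughout, $c$ is uniform in $[0,v)$.

Fewer than $M$ bit strings of any given length leave this procedure unfinished. With $\kappa=\lceil\log_2M\rceil$ and $\theta=M2^{-\kappa}\in(1/2,1]$, its expected number of bits is therefore at most
$$\sum_{t\ge0}\min(1,M2^{-t})=\kappa+2\theta=\log_2M+2\theta-\log_2\theta\le\log_2M+2.$$
The last step holds because $2\theta-\log_2\theta$ is convex and equals 2 at $\theta=1/2$ and $\theta=1$.

The sampler draws uniform integers below $N$ until it finds a codeword, and outputs the corresponding DAG. By (6), the expected number of trials is at most $1+3\varepsilon$. Wald's identity bounds the expected number of bits by
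$$(1+3\varepsilon)(\log_2N+2)=\log_2a_n+2+O(\varepsilon n^2).$$

A trial takes expected time $O(n^2/\log n)$ unless it lands in the appended interval. That has probability at most $2\varepsilon$ and costs polynomial time. Since $\varepsilon=n^{-\Omega(\log n)}$, Theorem 1(b) follows. Part (c) is proved in Appendix C.

### 3.5 Recovering a bijection

Let $V(x)$ be the number of codewords below $x$, and let $V_{m,k}(x)$ be its analogue in $[0,N_{m,k})$. In the notation of (5), the intervals preceding $x$ contain $\sum_{s'<s}\mu_{s'}2^{h_{s'}}\tilde a_{m-k,s'}$ codewords. If $y\ge T_s$, interval $s$ contributes another $\mu_s2^{h_s}\tilde a_{m-k,s}$. Otherwise it contributes
$$\bigl(d\,\tilde a_{m-k,s}+V_{m-k,s}(x')\bigr)2^{h_s}+\phi\,\mathbf 1\{x'\text{ is a codeword}\}.$$
The top-level division is handled likewise, and in the appended interval the codewords form an initial segment. Hence $V$ can be computed in polynomial time using the exact counts.

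Now let $x<a_n$. If $x$ is a codeword, decode it. Otherwise decode the unique codeword $x^*$ satisfying
$$V(x^*)=V(a_n)+x-V(x),$$
which binary search finds in polynomial time. This rule pairs the non-codewords below $a_n$, in order, with the equally numerous codewords at or above $a_n$. It therefore defines a bijection.

Exact counts, including $a_n$ itself, are needed only for non-codewords and wide codewords. By (3) and (6) these make up a fraction at most $4\varepsilon$ of the inputs. This proves Theorem 1(a).

## 4 Arbitrarily large DAGs

To answer queries we must generate a small part of the DAG without generating the layers before it. We cut the graph at vertices that separate it into independent pieces, and draw only the pieces that are inspected. Constants in this section may depend on $p$.

### 4.1 Posts and blocks

A DAG $\Delta$ on the positions $1,\dots,m$ is *layered* if the layer is a non-decreasing function of the position. All its arcs then point forwards. If its layer sizes are $k_1,k_2,\dots$, put
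$$\omega(\Delta)=\frac{\mathrm{wt}(\Delta)}{\prod_i k_i!}.$$
A labelled DAG has exactly $\prod_i k_i!$ orderings that list its layers in turn. We may therefore draw a layered DAG with probability proportional to $\omega$ and label it by an independent uniform permutation. The result has probability proportional to $\mathrm{wt}$.

Two vertices are *comparable* if one can be reached from the other. A *post* is a vertex comparable with all others. The posts cut a layered DAG into *blocks*, the possibly empty subgraphs induced before, between and after them. We call the list of posts and blocks the *frame*.

A pair of positions is *internal* if both lie in the same block. It is *forced* if it consists of

- a post and an outpoint of the block immediately after it,
- a post and a sink of the block immediately before it, or
- two posts in adjacent positions.

All other pairs are *free*.

**Lemma 3.** *The blocks of a layered DAG are layered and have no posts, and every forced pair carries an arc. Conversely, take any sequence of layered blocks without posts, separated by single vertices. Add the forced arcs and forward arcs on any set of free pairs. The result is a layered DAG with exactly this frame. Its layers are those of the blocks together with one singleton for each post.*

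*Proof.* In a layered DAG the ancestors of a post are the earlier positions and its descendants are the later ones. Consider a path from a post to an outpoint of the next block. Its last arc cannot start inside that block, so it starts at the post. The other forced arcs follow in the same way.

Conversely, the forced arcs make each separating vertex reachable from all earlier vertices and make it reach all later ones.

In either direction, a separating vertex has layer one more than the maximum before it. A block vertex has layer equal to its layer within the block plus that of the preceding separating vertex, if there is one. This gives the claims about layers.

Finally, paths between vertices of a block stay in that block, and a block vertex is comparable with every vertex outside its block. It is therefore a post of the whole DAG exactly when it is a post of the block. ∎

To account for the forced arcs, let $\alpha,\beta\in\{0,1\}$ indicate whether a block has a post on its left and on its right. Write $\mathrm{out}$ and $\mathrm{snk}$ for the numbers of outpoints and sinks, and set
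$$\omega^{\alpha\beta}(\Delta)=\omega(\Delta)\,p^{\alpha\,\mathrm{out}(\Delta)+\beta\,\mathrm{snk}(\Delta)}$$
for non-empty $\Delta$. The empty block has weight $p^{\alpha\beta}$.

A forced pair contributes a factor $p$, and summing over a free pair gives $p+q=1$. By Lemma 3, the total $\omega^{\alpha\beta}$-weight of the layered DAGs with blocks $B_0,\dots,B_h$, where $h\ge1$, is
$$\omega^{\alpha1}(B_0)\,\omega^{11}(B_1)\cdots\omega^{11}(B_{h-1})\,\omega^{1\beta}(B_h).\tag{7}$$
When $h=0$ the weight is just $\omega^{\alpha\beta}(B_0)$.

The required DAG is thus determined by three independent objects:

1. a frame on $n$ positions, drawn with these weights for $\alpha=\beta=0$;
2. independent Bernoulli$(p)$ variables $\xi_{ij}$, which supply the arcs of the free pairs;
3. a uniform permutation, which supplies the labels.

### 4.2 Limiting behaviour

Let $g_m^{\alpha\beta}$ be the total $\omega^{\alpha\beta}$-weight of the layered DAGs on $m$ positions. Let $f_m^{\alpha\beta}$ be the part contributed by those without posts. Define
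$$E(z)=\sum_{k\ge0}q^{\binom k2}\frac{z^k}{k!}.$$
The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *The function $E(-z)$ has a smallest positive zero $\rho$. This zero is simple, and $A=E(-q\rho)$ is positive. There is $\eta\in(0,1)$ such that, for all $\alpha,\beta\in\{0,1\}$,*
$$\rho^{m+1}g_m^{\alpha\beta}=A^{\alpha+\beta-1}+O(\eta^m),\qquad \rho^mf_m^{\alpha\beta}=O(\eta^m).$$

**Lemma 5.** *The rational numbers $g_m^{\alpha\beta}$ and $f_m^{\alpha\beta}$ can be computed in time polynomial in $m$. If $f_m^{\alpha\beta}>0$, a block on $m$ positions without posts can be drawn with probability exactly proportional to $\omega^{\alpha\beta}$ in expected time polynomial in $m$.*

Both $\rho$ and $A$ can be computed to $t$ bits in time polynomial in $t$. It suffices to truncate the series for $E$ and apply Newton's iteration from a fixed rational point close to the simple zero $\rho$.

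### 4.3 Exploring a position

Add markers at positions $0$ and $n+1$. Let $\tau(x)=0$ at these two positions and $\tau(x)=1$ elsewhere. For $x<y$ abbreviate
$$g(x,y)=g_{y-x-1}^{\tau(x)\tau(y)},\qquad f(x,y)=f_{y-x-1}^{\tau(x)\tau(y)},$$
and put $g(x,x)=1$. The normalised quantities
$$\hat g(x,y)=\rho^{y-x}A^{1-\tau(x)-\tau(y)}g(x,y)$$
are positive, and Lemma 4 gives
$$\hat g(x,y)=1+O(\eta^{y-x}).\tag{8}$$
In particular they lie between two positive constants.

At any moment the algorithm knows some posts and some complete blocks, together with the ends of those blocks. A position is *explored* if it is a known post or lies in a known block. By (7), the unexplored gaps between consecutive known posts or markers are conditionally independent. The frame within such a gap has the weights (7), with $\alpha$ and $\beta$ determined by the two ends.

Let $i$ lie in the unexplored gap with ends $l_0<i<r_0$. Let $l$ be the last post or marker before $i$, and $r$ the first at or after $i$. For $l_0\le l<i\le r\le r_0$, the conditional probability of the pair $(l,r)$ is
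$$P(l,r)=\frac{g(l_0,l)\,f(l,r)\,g(r,r_0)}{g(l_0,r_0)}
=\frac{\hat g(l_0,l)\,\hat g(r,r_0)}{\hat g(l_0,r_0)}\;A^{\tau(l)+\tau(r)-1}\rho^{r-l}f(l,r).\tag{9}$$
Lemma 4 gives, uniformly over all histories,
$$P(l,r)=O(\eta^{r-l}).\tag{10}$$

The gap may be too long for us to evaluate (9), or even to find its ends, in constant time. We instead approximate $P$ from below in rounds $t=1,2,\dots$.

In round $t$, put $W=Ct$ for a sufficiently large integer constant $C$. Search for $l_0$ and $r_0$ within distance $2W$ of $i$, and consider only pairs with $r-l\le W$. There are at most $W^2$ such pairs, and the search determines which of them lie in the gap.

If a factor $\hat g$ in (9) involves an end that was not found, its two arguments are at least $W$ apart. Replace that factor by 1. By (8) the error is $O(\eta^W)$, whatever the location and type of the unseen end. All remaining factors involve intervals of length at most $4W$. Lemma 5 and approximations to $\rho$ and $A$ evaluate them to the same accuracy in time polynomial in $W$. By (10), the omitted pairs have total probability $O(W\eta^W)$.

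Subtract the error bound from each estimate and round down to a dyadic rational with $O(W)$ bits. Then take the maximum with the value from the previous round, starting from $P_0=0$. For large enough $C$ this gives
$$0\le P_{t-1}\le P_t\le P,\qquad \sum_{l,r}P_t(l,r)\ge1-2^{-t}.\tag{11}$$

On reaching round $t$, return the pair $(l,r)$ with probability
$$\frac{P_t(l,r)-P_{t-1}(l,r)}{1-\sum_{l',r'}P_{t-1}(l',r')},$$
and otherwise continue. These probabilities are rational, so the choice can be made exactly with fair bits. If round $n+1$ is reached, find both ends and take $P_{n+1}=P$, using the rational expression in (9).

Round $t$ is reached with probability $1-\sum P_{t-1}\le2^{1-t}$. The probability of returning $(l,r)$ therefore telescopes to exactly $P(l,r)$. Each round has expected cost polynomial in $t$, so the total expected cost is
$$\sum_{t\ge1}2^{1-t}\,t^{O(1)}=O(1).$$

We then record $l$ and $r$ as known and draw the block between them by Lemma 5. We store its arcs, transitive closure, outpoints and sinks, and give each of its positions a pointer to this record. At most $d$ pairs have $r-l=d$, so by (10) this costs $\sum_d d^{O(1)}\eta^d=O(1)$ on average. Position $i$ is now explored.

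### 4.4 Answering the queries

All arrays are initialised lazily, with constant overhead per access and constant starting cost (Aho et al. 1974, Exercise 2.12).

The permutation is also revealed lazily. Keep arrays of the unused labels and unused positions, together with their inverses, and treat untouched entries as the identity. When a new label is queried, match it with a uniformly chosen unused position, and conversely for a new position. Remove both from their arrays by swapping with the last entries. This takes constant expected time and answers the queries about topological order.

For an arc or path query on distinct vertices $u$ and $v$, find their positions $i$ and $j$. If $i>j$ the answer is no. Otherwise explore both positions if necessary. Their records then show whether the pair is internal, forced or free.

- **Arcs.** For an internal pair, read the block. For a forced pair, answer yes. For a free pair, return $\xi_{ij}$, drawing and storing it on first use.
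- **Paths.** For an internal pair, read the transitive closure of the block. For any other pair there is a post $x$ with $i\le x\le j$, so answer yes.

Each random choice reveals part of one of the three independent objects of Section 4.1, with its exact conditional distribution given everything revealed before. By induction on the queries, the answers have the same joint distribution as if all three objects had been drawn at the start. Each query needs at most two explorations and constant expected additional work. This proves Theorem 2.

### 4.5 Illustration

For the uniform distribution, $\rho\approx1.488$ and $A\approx0.386$. The first block weights are $f_0^{11}=1/2$, $f_1^{11}=0$ and $f_2^{11}=1/64$.

Far from both markers and all known posts, (9) is close to $A\rho^{r-l}f^{11}_{r-l-1}$. The pair $(l,r)=(i-1,i)$ then has probability about $0.287$. Each of the three pairs with $r-l=3$ has probability about $0.020$, and its block consists of two non-adjacent vertices.

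Appendix A shows that $\sum_{d\ge1}\rho^df^{11}_{d-1}=1$. The limiting probability that $i$ is a post is therefore $A$, or roughly 39%.

## 5 Restrictions and variations

### 5.1 Connected DAGs

Theorem 2 also holds for weakly connected DAGs, with a constant expected starting cost. Begin by exploring position 1. If this reveals a post, the graph is connected whatever the remaining choices. Otherwise the revealed block is the entire DAG, and we test its connectivity and restart if it fails.

This procedure conditions exactly on connectivity. By (10) the test is needed with probability $O(\eta^n)$, and it takes polynomial time. The acceptance probability is at least $g^{10}_{n-1}/g^{00}_n$, the probability that position 1 is a post. Lemma 4 bounds this away from zero.

### 5.2 A single outpoint or sink

A layered DAG has one outpoint exactly when position 1 is a post, and one sink exactly when position $n$ is a post. Either restriction, or both, can be imposed by declaring these positions to be known posts at the start. The rest of the algorithm is unchanged.

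## 6 Conclusions

Exact uniformity does not require exact tables. Rounding Robinson's recursion upwards gives a sampler that runs in time proportional to the packed size of its output and exceeds the entropy by at most $2+o(1)$ random bits. Both bounds are optimal in the sense described in Theorem 1.

When only part of a DAG is needed, the decomposition at posts makes the cost independent of its size. For example, the pattern of arcs and ancestor relations among $k$ specified vertices can be sampled exactly in expected time $O(k^2)$.

We have not optimised the constants or implemented the algorithms. The constant in Theorem 2 depends on $p$, and we make no claim for the sparse regime in which $p$ tends to zero with $n$.

## Appendix A Limiting behaviour of the weights

We prove Lemma 4. Let $G^{\alpha\beta}(z)$ and $F^{\alpha\beta}(z)$ be the ordinary generating functions of $g_m^{\alpha\beta}$ and $f_m^{\alpha\beta}$. By the count of orderings in Section 4.1, for $m\ge1$,
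$$g_m^{\alpha\beta}=\frac1{m!}\sum_D\mathrm{wt}(D)\,p^{\alpha\,\mathrm{out}(D)+\beta\,\mathrm{snk}(D)},$$
where $D$ ranges over the labelled DAGs on $m$ vertices.

We use inclusion–exclusion on outpoints and sinks, as in Robinson (1973) and Gessel (1996). Marking $k$ specified vertices as outpoints contributes $q^{\binom k2}$, since their arcs to the other vertices are unrestricted. For a non-empty DAG, summing over all subsets $S$ of its outpoints gives
$$\sum_S(-1)^{|S|}=0,\qquad \sum_S(-q)^{|S|}=p^{\mathrm{out}(D)}.$$
These identities, together with reversal of all arcs, yield
$$G^{00}(z)=\frac1{E(-z)},\qquad G^{10}(z)=G^{01}(z)=\frac{E(-qz)}{E(-z)}.\tag{12}$$

For $G^{11}$ we mark both outpoints and sinks. If no vertex is marked twice, the generating function is $H(z)=E(-qz)^2/E(-z)$. A set of $i$ doubly marked vertices must be isolated, and contributes $q^{2i+\binom i2+i(m-i)}$. Correcting the constant term to $g_0^{11}=p$ gives
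$$G^{11}(z)=H(z)-q+\sum_{i\ge1}q^{2i+\binom i2}\frac{z^i}{i!}H(q^iz).\tag{13}$$

Let $\rho$ be the radius of convergence of $G^{00}$. It is positive because $E(0)=1$. It is finite because the DAGs with a Hamiltonian path, which is necessarily unique, contribute $p^{m-1}$ to $g_m^{00}$.

Pringsheim's theorem says that a power series with non-negative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence (Flajolet and Sedgewick 2009, Theorem IV.6). Hence $E(-\rho)=0$, while $E(-z)$ has no zero in $|z|<\rho$. Moreover $A=1/G^{00}(q\rho)>0$. Since $E'(z)=E(qz)$, the zero at $\rho$ is simple.

The sum in (13) is holomorphic in $|z|<\rho/q$. All four functions $G^{\alpha\beta}$ are therefore meromorphic in this disc, and near $\rho$
$$G^{\alpha\beta}(z)=\frac{A^{\alpha+\beta-1}/\rho}{1-z/\rho}+O(1).\tag{14}$$

Splitting (7) at the first post gives
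$$G^{\alpha\beta}=F^{\alpha\beta}+zF^{\alpha1}G^{1\beta}.\tag{15}$$
In particular $F^{\alpha1}=G^{\alpha1}/(1+zG^{11})$. By (14) this function is holomorphic near $\rho$, with
$$F^{\alpha1}(\rho)=A^{\alpha-1}/\rho.$$
Substituting this value in (15) shows that the poles of $G^{\alpha\beta}$ and $zF^{\alpha1}G^{1\beta}$ at $\rho$ cancel. Thus every $F^{\alpha\beta}$ is holomorphic near $\rho$.

We also have $0\le f_m^{\alpha\beta}\le g_m^{\alpha\beta}$. By Pringsheim's theorem, each $F^{\alpha\beta}$ therefore has radius of convergence strictly larger than $\rho$. This proves the estimate for $f$.

Finally, (15) gives $G^{1\beta}=F^{1\beta}/(1-zF^{11})$, and $\rho F^{11}(\rho)=1$. The series $zF^{11}$ has non-negative coefficients and linear coefficient $p>0$. By the triangle inequality, it equals 1 on $|z|\le\rho$ only at $z=\rho$. Hence $\rho$ is the only pole of $G^{1\beta}$ in a slightly larger disc, and by (15) the same holds for every $G^{\alpha\beta}$. Subtracting the polar part (14) and applying Cauchy's coefficient bound proves the estimate for $g$. ∎

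## Appendix B Sampling a block

We prove Lemma 5 for $m\ge1$, the empty block being immediate.

A position $x$ in a layered DAG is a post exactly when it is alone in its layer and every earlier vertex has a child at a position at most $x$. These conditions are clearly necessary. Conversely, following children from any earlier vertex leads to $x$, and following parents one layer at a time from any later vertex also leads to $x$.

Build the DAG one vertex at a time, keeping five counters:

- $j$, the number of vertices placed;
- $s$, the number placed in the current layer;
- $k$, the size of the previous layer;
- $t_1$, the number of childless vertices in the previous layer;
- $t_0$, the number of childless vertices in older layers.

All counters start at zero, and there are two kinds of move.

*Adding a vertex.* Its possible parents fall into four classes, according to whether they lie in the previous layer or an older one, and whether they are childless. The class sizes are
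$$(c_1,c_2,c_3,c_4)=(t_1,\;k-t_1,\;t_0,\;j-s-k-t_0).$$
Choose the numbers $\nu_1,\dots,\nu_4$ of parents from these classes, with $\nu_1+\nu_2\ge1$ unless the current layer is the first. With $\nu=\nu_1+\dots+\nu_4$, the move has weight
$$\frac{p^\nu q^{j-\nu}}{s+1}\prod_{i=1}^4\binom{c_i}{\nu_i},$$
multiplied by $p^\alpha$ in the first layer. It increases $j$ and $s$ by one, decreases $t_1$ by $\nu_1$, and decreases $t_0$ by $\nu_3$.

*Closing a non-empty layer.* This move has weight 1 and replaces $(s,k,t_1,t_0)$ by $(0,s,s,t_0+t_1)$. When posts are excluded, it is forbidden if $s=1$ and $t_0=t_1=0$.

The construction ends when $j=m$ and the last layer has been closed. At that point we multiply by $p^{\beta(t_0+t_1)}$. Each layered DAG arises from exactly one sequence of moves and choices of parents, with total weight $\omega^{\alpha\beta}$.

The state graph is acyclic and has polynomial size, and all weights have a common denominator of polynomial length. Backward recursion therefore computes the total weight of the completions of every state in polynomial time. This gives $f_m^{\alpha\beta}$ when posts are excluded and $g_m^{\alpha\beta}$ otherwise.

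To sample, choose each move in proportion to its weight times the weight of its completions. Then choose the parents uniformly within their classes. Every choice has rational probabilities of polynomial length, so it can be made exactly by rejection from fair bits in expected polynomial time. ∎

## Appendix C Optimality of the additive constant

We prove Theorem 1(c). Fix $\delta\in(0,1)$. By (2),
$$\log_2a_{n+1}-\log_2a_n=n+\log_2\frac{n+1}{\rho}+o(1).$$
For a large integer $j$, consider the consecutive values of $n$ satisfying
$$\rho\,2^{j+\delta/4}\le n+1\le\rho\,2^{j+\delta/2}.$$
Their number tends to infinity with $j$. For each of them the increment above lies in $[\delta/5,3\delta/5]$ modulo 1. The fractional part of $\log_2a_n$ therefore travels round the unit circle in steps shorter than $\delta$, and must visit $(0,\delta)$. Thus, for infinitely many $n$, there is an integer $\kappa$ with
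$$2^\kappa<a_n<2^{\kappa+\delta}.$$

For such an $n$, let $T$ be the number of bits read by an exact sampler. We use the dyadic argument of Knuth and Yao (1976). For an integer $t\ge0$, the probability of outputting a given DAG after reading at most $\kappa+t$ bits is a multiple of $2^{-\kappa-t}$. It is at most $1/a_n<2^{-\kappa}$, and hence at most $2^{-\kappa}(1-2^{-t})$. Summing over all DAGs gives
$$\Pr(T\le\kappa+t)\le2^\delta(1-2^{-t}).$$
Consequently
$$\mathbb E\,T\ge\kappa+\sum_{t\ge0}\max\{0,\;1-2^\delta(1-2^{-t})\}.$$
The sum tends to 2 as $\delta\to0$, and $\kappa>\log_2a_n-\delta$. Letting $\delta$ decrease to zero along a sequence completes the proof. ∎
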